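# Short proofs for the cover and reverse cover inequalities of a multi-item production planning model with setup times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller, Nemhauser, and Savelsbergh introduced cover and reverse cover inequalities for a single-period production planning model with setup times. We prove the validity of their cover inequalities, including the lifted form, by one counting argument that solves no auxiliary optimization problem and uses no lifting theorem. One coefficient must be capped at 1, as the published lifted inequality can otherwise be invalid. We then give a short proof that these inequalities induce facets under the published hypotheses together with a condition that certain setups fit within the capacity. Examples show that the published facet statements are false without an additional condition. For the first family of reverse cover inequalities we prove validity and the facet property under exactly the published hypotheses.

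**Key words.** mixed integer programming – production planning – polyhedral combinatorics – cover inequalities – setup times

## 1. Introduction

Cutting planes for capacitated lot-sizing are often obtained from a model of a single time period. Miller, Nemhauser, and Savelsbergh [2003], hereafter MNS, studied such a model, called PI for *preceding inventory*. Its feasible set $X^{PI}$ is given by

$$x_i+s_i\ge d_i,\qquad i\in\mathcal P,\tag{1}$$

$$\sum_{i\in\mathcal P}(x_i+t_iy_i)\le c,\tag{2}$$

$$x_i\le (c-t_i)y_i,\qquad i\in\mathcal P,\tag{3}$$

$$x_i,s_i\ge0,\quad y_i\in\{0,1\},\qquad i\in\mathcal P.\tag{4}$$

Here $\mathcal P=\{1,\dots,P\}$ is the set of items, and $x_i$, $y_i$, $s_i$ are the production, setup, and incoming inventory variables. The data are the demands $d_i>0$, the setup times $t_i\ge0$, and the capacity $c>0$.

The central result of MNS is that their *cover inequalities* are valid (their Propositions 9, 12, and 22) and, under certain hypotheses, induce facets of $\operatorname{conv}(X^{PI})$ (their Propositions 11, 16, and 23). Their proof of Proposition 12 solves a parametric mixed integer minimization problem and then a maximization problem involving its value function, each in its own appendix. The lifted form in Proposition 22 also relies on the continuous knapsack results of Marchand and Wolsey [1999]. The facet proofs list about $3P$ points and leave their independence to be checked.

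These inequalities descend from the flow cover inequalities of Padberg, Van Roy, and Wolsey [1985]. The general tool for such inequalities is sequence independent lifting, in which one computes a lifting function, proves it superadditive, and bounds each new term by it (Wolsey [1977], Gu, Nemhauser, and Savelsbergh [1999], Louveaux and Wolsey [2007]). Absi and Kedad-Sidhoum [2008] extended the inequalities of MNS to a model with shortage costs, and Doostmohammadi and Akartunalı [2018] studied two-period relaxations.

Our validity proof treats all three forms of the cover inequality at once. It assigns an integer to each item outside the cover, and compares the sum of these integers with the number of large cover items that are not set up. The only fact about the cover that it needs is that partial sums of a nonincreasing sequence are subadditive. Our facet proof also treats the three forms together, and never checks the independence of more than three vectors at a time. Neither proof relies on a result from the papers above.

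Several ingredients are borrowed. Counting with partial sums of sorted weights goes back to the lifted knapsack covers of Balas [1975], and the same subadditivity underlies the lifting results just cited. The slack variables $\sigma_i$ below appear in Section 4 of MNS, and most of our tight points are theirs or small variations of theirs. The indirect method of proving facets is standard (Nemhauser and Wolsey [1988]). The contribution here is the direct argument, together with two corrections: Proposition 22 of MNS needs a coefficient capped at 1, and their Propositions 11, 16, and 23 need a hypothesis on the setup times.

Section 2 introduces a change of variables. Section 3 contains the proofs for cover and reverse cover inequalities. Section 4, which the proofs do not use, shows why the corrections are needed.

## 2. Basic polyhedral results

### 2.1. A change of variables

Write $v(B)=\sum_{i\in B}v_i$ and $u^+=\max\{u,0\}$, and put

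$$a_i=t_i+d_i,\qquad w_i=x_i+t_iy_i,\qquad \sigma_i=s_i-d_i(1-y_i).\tag{5}$$

Thus $w_i$ is the capacity used by item $i$. The map $(x,y,s)\mapsto(y,w,\sigma)$ is an affine bijection, and we call $(y_i,w_i,\sigma_i)$ the *triple* of item $i$. Constraints (1)–(4) say exactly that $w(\mathcal P)\le c$ and that each item is in one of two states:

$$\textit{off: } y_i=w_i=0,\ \sigma_i\ge0;\qquad \textit{on: } y_i=1,\ w_i\ge t_i,\ \sigma_i\ge(a_i-w_i)^+.\tag{6}$$

In either state,

$$w_i\ge0,\qquad \sigma_i\ge0,\qquad w_i+\sigma_i\ge a_iy_i.\tag{7}$$

For $B\subseteq\mathcal P$ with $t(B)\le c$, let $p(B)$ be the point at which the items outside $B$ have triple $(0,0,0)$ and

$$y_i=1,\qquad \sigma_i=\frac{d_i}{d(B)}\,(a(B)-c)^+,\qquad w_i=a_i-\sigma_i,\qquad i\in B.\tag{8}$$

This point is feasible, since $\sigma_i\le d_i$ and $w(B)=\min\{a(B),c\}$. If $a(B)\le c$, it has $\sigma=0$ and leaves spare capacity $c-a(B)$.

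### 2.2. Facets

Let $F\ge0$ be a valid inequality, with $F$ affine and positive at some feasible point. A feasible point is *tight* if $F=0$ there. If every affine function $H$ that vanishes at all tight points is a multiple of $F$, then the tight points affinely span a hyperplane, and $F\ge0$ induces a facet.

The converse holds when $\operatorname{conv}(X^{PI})$ is full-dimensional. This is the case if $t_i<c$ for all $i$, because in $p(\emptyset)$ we may then replace any one triple by each of the independent triples $(0,0,1)$, $(1,t_i,d_i)$, $(1,c,d_i)$.

Each inequality below is based on a nonempty set $S$, and its slack $F$ can be made positive by increasing $\sigma_i$ for some $i\in S$. We put $z_i=1-y_i$ for $i\in S$ and $z_i=y_i$ for $i\notin S$, and write

$$H=\delta+\sum_{i\in\mathcal P}(\alpha_iz_i+\beta_iw_i+\gamma_i\sigma_i).\tag{9}$$

## 3. Valid inequalities for PI

**Definition 1.** A set $S\subseteq\mathcal P$ is a *cover* if $\lambda=a(S)-c\ge0$. A nonempty set $S$ is a *reverse cover* if $\mu=c-a(S)>0$.

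### 3.1. Cover inequalities

Given a cover, number the items so that $S=\{1,\dots,n\}$ and $a_1\ge\dots\ge a_n$. Let $e_j=(a_j-\lambda)^+$ for $j\le n$, let $e_j=0$ for $j>n$, and let $r$ be the number of positive $e_j$. For integers $k\ge0$ put

$$E_k=e_1+\dots+e_k,\qquad A_k=k\lambda+E_k.$$

Then $A_k=a_1+\dots+a_k$ for $k\le r$. Since the $e_j$ are nonincreasing,

$$E_{j+k}\le E_j+E_k.\tag{10}$$

If $\lambda>0$, let $\rho=\lambda/(\lambda+e_2)$, and for $u\ge0$ define

$$\phi(u)=\min\{k\lambda,\ u-E_k\}\quad\text{if } A_k-\lambda\le u\le A_{k+1}-\lambda,\qquad k=0,1,\dots\tag{11}$$

This continuous function starts at $\phi(0)=0$. It has slope 1 on $[A_k-\lambda,A_k]$ for $1\le k<r$ and beyond $A_r-\lambda$, and slope 0 elsewhere. It is therefore the function of Marchand and Wolsey [1999] that MNS call $\phi_S$. If $\lambda=0$, their formulas reduce to $\rho=0$ and $\phi(u)=(u-c)^+$, and we use these values.

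**Proposition 1.** (Cover Inequalities) *For every cover $S$ and every partition $(U,T',T'')$ of $\mathcal P\setminus S$, with empty parts allowed, the inequality*

$$\begin{aligned}\sum_{i\in S\cup U}s_i\ \ge\ \lambda&+\sum_{i\in S}\max\{-t_i,d_i-\lambda\}(1-y_i)+\sum_{i\in U}\big(d_i+(\phi(a_i)-d_i)y_i\big)\\&+\rho\sum_{i\in T'}\big(x_i-(e_1-t_i)y_i\big)\end{aligned}\tag{12}$$

*is valid for $X^{PI}$.*

The case $U=T'=\emptyset$ is Proposition 9 of MNS. When $n\ge2$ and $a_1\ge\lambda$, we have $e_1=a_1-\lambda$ and $\rho=\min\{1,\lambda/a_2\}$. So (12) gives their Proposition 12 (where $U=\emptyset$ and $a_2\ge\lambda$) as stated, and their Proposition 22 with the coefficient $\lambda/a_2$ capped at 1.

*Proof.* In the variables (5), inequality (12) reads $L\ge\lambda+G$, where

$$L=\sum_{i\in S}\big(\sigma_i+\min\{a_i,\lambda\}(1-y_i)\big),\qquad G=\sum_{i\notin S}g_i,\qquad g_i=\begin{cases}\phi(a_i)y_i-\sigma_i,&i\in U,\\ \rho(w_i-e_1y_i),&i\in T',\\ 0,&i\in T''.\end{cases}\tag{13}$$

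Fix a feasible point. If $\lambda=0$, then $G\le0\le L$, because $\sigma_i\ge(a_i-c)^+y_i$. So let $\lambda>0$. We claim that for each $i\notin S$ there is an integer $k_i\ge0$ with

$$g_i\le k_i\lambda\qquad\text{and}\qquad g_i\le w_i-E_{k_i}.\tag{14}$$

If $g_i\le0$, take $k_i=0$. Otherwise $i$ is on and lies in $U$ or $T'$. For $i\in U$, take the index given by (11) at $u=a_i$, and use $\sigma_i\ge0$ and $a_i-\sigma_i\le w_i$. For $i\in T'$, take $k_i=\lceil g_i/\lambda\rceil$. Then

$$w_i-g_i=e_1+(g_i/\lambda)e_2\ge e_1+(k_i-1)e_2\ge E_{k_i},$$

which proves the claim.

Let $k=\sum_{i\notin S}k_i$. Summing (14), and using (10) and $w(\mathcal P)\le c$, we get

$$G\le k\lambda\qquad\text{and}\qquad G\le c-w(S)-E_k.$$

If more than $k$ of the items $1,\dots,r$ are off, then $L\ge(k+1)\lambda\ge\lambda+G$. Otherwise $\sum_{i\in S}e_i(1-y_i)\le E_k$. Since $\min\{a_i,\lambda\}=a_i-e_i$, (7) then gives

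$$L\ \ge\ \sum_{i\in S}\big(a_i-w_i-e_i(1-y_i)\big)\ \ge\ \lambda+c-w(S)-E_k\ \ge\ \lambda+G.\qquad\square$$

*Example 1.* The running example of MNS has $c=16$, $t=(2,2,1,3)$, and $d=(5,4,5,10)$. For $S=\{1,2,3\}$ we get $\lambda=3$ and $(e_1,e_2,e_3)=(4,3,3)$. With $U=\{4\}$ we have $a_4=13=A_2$ and $\phi(a_4)=6$, so (12) is

$$s_1+s_2+s_3+s_4\ge18-2y_1-y_2-2y_3-4y_4.$$

We turn to facets. Write $T=T'\cup T''$ and $S_k=\{k+1,\dots,n\}$. Conditions 1 and 2 below are the hypotheses of Proposition 23 of MNS, which contains their Propositions 11 and 16 as special cases.

**Proposition 2.** *Suppose that*

1. *$\lambda>0$, $r\ge2$, and $t_i<e_1$ for all $i\in T$; and*
2. *each $i\in U$ has $a_i=A_{k(i)}$ for some $k(i)\in\{1,\dots,r-1\}$.*

*Then (12) induces a facet of $\operatorname{conv}(X^{PI})$ provided that*

$$t(S)<c\qquad\text{and}\qquad t_i+t(S_{k(i)})\le c\ \text{ for all } i\in U.\tag{15}$$

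*Under conditions 1 and 2 alone, (12) induces a facet if and only if no nonzero function of the form*

$$\sum_{i\in S\cup U}\gamma_i\sigma_i+\sum_{j=r+1}^n\alpha_j(1-y_j)\tag{16}$$

*vanishes at all tight points.*

*Proof.* Let $H$, written as in (9), vanish at all tight points. In the variables $(z,w,\sigma)$, the slack $F=L-\lambda-G$ has constant term $-\lambda\ne0$. Subtracting a multiple of $F$, we may assume that $\delta=0$. We aim to show that $H=0$.

*Step 1: items in the cover.* For $j\le r$, the point $p(S\setminus\{j\})$ has $\sigma=0$, is tight, and leaves spare capacity $e_j>0$. It stays tight when this capacity is added to any $w_i$ with $i\in S\setminus\{j\}$. As $r\ge2$, it follows that $\beta_i=0$ for all $i\in S$. Evaluating $H$ at $p(S\setminus\{j\})$ now gives $\alpha_j=0$ for $j\le r$.

*Step 2: items outside the cover.* For $1\le m\le r$, the point $p(S_m)$ has $\sigma=0$, $L=m\lambda$, and spare capacity $A_m-\lambda$. By Step 1, $H=0$ there. Replace the zero triple of one item $i\notin S$ by a triple that satisfies (6), $w_i\le A_m-\lambda$, and $g_i=(m-1)\lambda$. The new point is feasible and tight, so the new triple is orthogonal to $(\alpha_i,\beta_i,\gamma_i)$. The following triples qualify.

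| Item | $m$ | Triples |
|---|---|---|
| $i\in T$ | $1$ | $(0,0,1)$ and $(1,e_1,d_i)$ |
| $i\in T''$ | $1$ | $(1,t_i,d_i)$ |
| $i\in T'$ | $2$ | $(1,e_1+e_2+\lambda,d_i)$ |
| $i\in U$, with $k=k(i)$ | $k+1$ | $(1,A_k,0)$ and $(1,A_k+e_{k+1},0)$ |

The last row uses $\phi(A_k)=k\lambda$. Each $i\in T$ has three independent triples, so $\alpha_i=\beta_i=\gamma_i=0$. For $i\in U$ we get $\alpha_i=\beta_i=0$, since $e_{k+1}>0$. Hence $H$ has the form (16).

This proves the "if" part of the last assertion. Every item has $w_i>t_i$ at one of the points used so far, so $t_i<c$ and the convex hull is full-dimensional. A nonzero function (16) has $\delta=0$ and is not a multiple of $F$, which gives the "only if" part.

*Step 3: the remaining coefficients.* Assume (15). The point $p(S)$ is tight, with $\sigma(S)=\lambda$ and $0<\sigma_i<d_i$ for $i\in S$. It stays feasible and tight if we move a small amount of $\sigma$ between two items of $S$, keeping $w_i=a_i-\sigma_i$. So the $\gamma_i$ with $i\in S$ are equal, and $H(p(S))=0$ shows that they are zero.

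For $r<j\le n$, the point $p(S\setminus\{j\})$ has $\sigma(S)=\lambda-a_j$ and is tight, so $\alpha_j=0$.

Finally, let $i\in U$ and $B=S_{k(i)}\cup\{i\}$. Since $a(B)=a(S)$, the point $p(B)$ has $\sigma(B)=\lambda$ and is tight. It has $\sigma_i>0$, so $\gamma_i=0$. Thus $H=0$. $\square$

*Example 1 (continued).* Conditions 1 and 2 hold, $t(S)=5<16$, and $t_4+t(S_2)=4\le16$. The inequality therefore induces a facet.

### 3.2. Reverse cover inequalities

The same variables give Propositions 17 and 19 of MNS with no change in the hypotheses.

**Proposition 3.** (Reverse Cover Inequalities) *For every reverse cover $S$ and every partition $(T',T'')$ of $T=\mathcal P\setminus S$, the inequality*

$$\sum_{i\in S}s_i\ \ge\ a(S)\sum_{j\in T'}y_j-\sum_{i\in S}t_i(1-y_i)-\sum_{j\in T'}\big((c-t_j)y_j-x_j\big)\tag{17}$$

*is valid for $X^{PI}$. It induces a facet of $\operatorname{conv}(X^{PI})$ if $T'\ne\emptyset$ and $t_j<\mu$ for all $j\in T$.*

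*Proof.* In the variables (5), the inequality reads

$$\sum_{i\in S}\big(\sigma_i+a_i(1-y_i)\big)\ \ge\ \sum_{j\in T'}(w_j-\mu y_j).$$

The left side is nonnegative, and by (7) it is at least $a(S)-w(S)\ge w(T')-\mu$. The right side is zero if all of $T'$ is off, and is at most $w(T')-\mu$ otherwise. This proves validity.

For the facet statement, let $H$ vanish at all tight points. Fix $j_0\in T'$, and subtract a multiple of the slack so that $\beta_{j_0}=0$. The point $p(S)$ is tight and leaves spare capacity $\mu$. Adding this capacity to $w_i$ shows that $\beta_i=0$ for $i\in S$, and then $H(p(S))=0$ gives $\delta=0$.

The following changes to $p(S)$ also produce tight points. Here $i$ is any item of $S$, and each conclusion uses the preceding ones.

| Item | New triple of $j$ | New triple of $i$ | Conclusion |
|---|---|---|---|
| $j\in T$ | $(0,0,1)$ | unchanged | $\gamma_j=0$ |
| $j\in T$ | $(1,\mu,d_j)$ | unchanged | $\alpha_j=-\mu\beta_j$ |
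| $j\in T''$ | $(1,t_j,d_j)$ | unchanged | $\beta_j=0$ |
| $j\in T'$ | $(1,\mu+d_i,d_j)$ | $(1,t_i,d_i)$ | $\gamma_i=-\beta_j$ |
| $j\in T'$ | $(1,\mu+a_i,d_j)$ | $(0,0,0)$ | $\alpha_i=-a_i\beta_j$ |

Since $\beta_{j_0}=0$, the fourth row gives $\gamma_i=0$ for all $i\in S$, and then $\beta_j=0$ for all $j\in T'$. The other rows now give $H=0$. $\square$

## 4. The need for the corrections

### 4.1. The coefficient in the lifted cover inequality

Proposition 22 of MNS permits $a_1\ge\lambda>a_2$, and then uses $\lambda/a_2>1$ in place of our $\rho=1$. Suppose that some $i\in T'$ has $t_i\le c$. Give it the triple $(1,c,d_i)$, and give every other item the zero triple. This feasible point has

$$L=\lambda+(c-e_1),\qquad G=\rho\,(c-e_1),\qquad c-e_1=a(S_1)>0.$$

So no coefficient greater than 1 is valid. If there is no such $i$, all of $T'$ is always off and the coefficient is irrelevant. Thus Proposition 1 contains every true case of the published statement.

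### 4.2. The condition on setup times

Neither half of (15) can be dropped.

*Example 2.* Let $S=\mathcal P$, $\lambda>0$, and $r=n\ge2$, so that conditions 1 and 2 hold. Suppose that $t(S)\ge c$. One instance is $t=(3,3)$, $d=(1,1)$, $c=6$.

A tight point with an item off has $\sigma=0$. A tight point with all items on exists only if $t(S)=c$, and then it has $w=t$ and $\sigma=d$. Hence $\sigma_1/d_1-\sigma_2/d_2$ vanishes at all tight points, and (12) does not induce a facet. This contradicts Propositions 11, 16, and 23 of MNS as stated. For these covers, $t(S)<c$ is both necessary and sufficient.

*Example 3.* Let $c=6$, $t=(0,3,4)$, $d=(5,1,1)$, $S=\{1,2\}$, and $U=\{3\}$. Then $\lambda=3$, $r=2$, $a_3=A_1$, and $t(S)<c$, but $t_3+t_2>c$. Inequality (12) is $L\ge3+3y_3-\sigma_3$.

Proposition 1 with $U=T'=\emptyset$ gives $L\ge3$. If item 3 is on, then item 2 is off, and item 1 is either off or has $w_1\le2$ and hence $\sigma_1\ge3$. In both cases $L\ge6$. So $L\ge3+3y_3$ is valid, $\sigma_3$ vanishes at all tight points of (12), and (12) does not induce a facet.

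Condition (15) is implicit in the constructions of MNS. They write out their facet proofs for the case $d_1+d_i\ge\lambda$, $i\in S\setminus\{1\}$. This implies $t(S)<c$ unless $n=2$ and $d_1+d_2=\lambda$, which is the situation of the numerical instance in Example 2. Also, the first point they list for $i\in U$ sets up all of $S_{k(i)}\cup\{i\}$, which requires the second half of (15).

### 4.3. The second family of reverse cover inequalities

MNS give a further family in their Propositions 24 and 27, which we do not treat. It is not valid in the generality stated. For the data of Example 1, they derive from it their inequality (69),

$$s_2+s_3+s_4\ge13-y_2-2y_3-4y_4+\tfrac6{13}(x_1-y_1).$$

At the feasible point $x=(2,4,5,0)$, $y=(1,1,1,0)$, $s=(3,0,0,10)$, the left side is $10$ and the right side is $10+\frac6{13}$.

## 5. Conclusions and future directions

The validity of the cover inequalities (12) comes down to the two bounds (14), which are preserved under addition. Under conditions 1 and 2 and the setup condition (15), the facet property follows by making small changes to the points $p(B)$.

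Two questions remain. When (15) fails, Proposition 2 gives an exact facet criterion in terms of tight points, and it would be useful to express it directly in terms of the data. It would also be useful to find the right coefficients for the items of $T'$ in the second family of reverse cover inequalities.

## References

- N. Absi and S. Kedad-Sidhoum. The multi-item capacitated lot-sizing problem with setup times and shortage costs. *European Journal of Operational Research*, 185:1351–1374, 2008.
- E. Balas. Facets of the knapsack polytope. *Mathematical Programming*, 8:146–164, 1975.
- M. Doostmohammadi and K. Akartunalı. Valid inequalities for two-period relaxations of big-bucket lot-sizing problems: Zero setup case. *European Journal of Operational Research*, 267:86–95, 2018.
- Z. Gu, G.L. Nemhauser, and M.W.P. Savelsbergh. Lifted flow cover inequalities for mixed 0–1 integer programs. *Mathematical Programming*, 85:439–467, 1999.
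- Q. Louveaux and L.A. Wolsey. Lifting, superadditivity, mixed integer rounding and single node flow sets revisited. *Annals of Operations Research*, 153:47–77, 2007.
- H. Marchand and L.A. Wolsey. The 0–1 knapsack problem with a single continuous variable. *Mathematical Programming*, 85:15–33, 1999.
- A.J. Miller, G.L. Nemhauser, and M.W.P. Savelsbergh. On the polyhedral structure of a multi-item production planning model with setup times. *Mathematical Programming*, 94:375–405, 2003. DOI 10.1007/s10107-002-0325-y.
- G.L. Nemhauser and L.A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, New York, 1988.
- M.W. Padberg, T.J. Van Roy, and L.A. Wolsey. Valid linear inequalities for fixed charge problems. *Operations Research*, 33:842–861, 1985.
- L.A. Wolsey. Valid inequalities and superadditivity for 0–1 integer programs. *Mathematics of Operations Research*, 2:66–77, 1977.
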